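# Limits to the safety of sequential quasi-Monte Carlo: Optimal time-uniform rates for scalar models with Gaussian noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Sequential quasi-Monte Carlo is a particle filter driven, at each step, by $N$ points of the unit square. For a scalar linear Gaussian model with zero observations, Gerber (2025) showed that scrambled nets keep its Kolmogorov error below $N^{-1/2}$, up to logarithms, at all times. We determine how far other point sets can improve this guarantee. We consider scalar models with a nonlinear drift and Gaussian state noise, observed in Gaussian noise, and we assume bounded observations. If the derivatives of orders $1,\dots,s$ of the drift are bounded, an explicit point set, reused at every step, gives an error $O(N^{-s/(s+1)})$. This holds at all times if the initial law is Gaussian, and after $O(\log N)$ steps otherwise. No point sets chosen without knowledge of the drift have a better worst-case rate. For drifts that are holomorphic and Lipschitz in a strip, including linear drifts, the construction gives $O((\log N)^2/N)$ at the same times. By contrast, in the linear model with a Gaussian initial law, nets cannot guarantee less than order $N^{-3/4}$ over an interval of autoregression coefficients. If instead the initial law is arbitrary and the coefficient is non-zero, the optimal worst-case rate over all times is exactly $N^{-1/2}$.

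## 1 Introduction

### 1.1 Context

A particle filter approximates the filtering distributions $(\hat\eta_t)_{t\ge1}$ of a state-space model by weighted sets of $N$ particles. Gerber (2025) asked whether the approximations $\hat\eta_t^N$ can be accurate at all times simultaneously. He showed that they cannot when the algorithm is driven by independent uniform variables.

He obtained a positive answer for the sequential quasi-Monte Carlo (SQMC) algorithm of Gerber and Chopin (2015). In a scalar linear Gaussian model with zero observations and any initial law, scrambled nets give, for $N$ a power of two,
$$\sup_{t\ge1}\|\hat\eta_t^N-\hat\eta_t\|\le CN^{-1/2}(\log N)^{3/2}\quad\text{a.s.},\tag{1}$$
where $\|\cdot\|$ is the Kolmogorov distance.

An empirical measure on the line can be within $1/(2N)$ of its target, so (1) leaves a wide gap. Moreover, its proof uses only the small star discrepancy of the input point sets. We therefore ask which time-uniform guarantee the best inputs provide, and whether these inputs have small discrepancy.

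### 1.2 Contributions of the paper

We keep Gerber's algorithm, Gaussian noises and error criterion, and allow a nonlinear drift $f$ and any bounded sequence of observations.

Our first contribution is a point set, which we call a *comb*, whose points lie on a few vertical lines. If $f',\dots,f^{(s)}$ are bounded, a comb that depends only on $N$ and $s$ gives an error $O(N^{-s/(s+1)})$. If $f$ is holomorphic and Lipschitz in a strip, a comb with $O((\log N)^2)$ lines gives $O((\log N)^2/N)$. Both bounds hold at all times for a Gaussian initial law, and after $O(\log N)$ steps for any other (Theorem 1). The drift need not be monotone or contracting. In particular, for Gerber's model with a Gaussian initial law, the exponent $1/2$ in (1) can be raised to $1$.

Our second contribution is a pair of lower bounds, valid for all inputs that do not depend on the model (Theorem 2). The rate $N^{-s/(s+1)}$ is optimal in the worst case over the drift, even in the long run. For a non-zero linear drift, the optimal rate over all times and all initial laws on $[0,1]$ is $N^{-1/2}$. Thus, as a bound that is uniform in the initial law, (1) can be improved only by its logarithmic factor.

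Our third contribution shows that these gains require inputs with large discrepancy (Theorem 3). For a Gaussian initial law and linear drifts with slope in a given interval, $(0,2)$-sequences in base 2 have worst-case error at least of order $N^{-3/4}$, however they are scrambled. Inputs that achieve $(\log N)^2/N$ must have star discrepancy at least of order $(\log N)^{-8}$ at time 2.

The closest work since Gerber (2025) is Del Moral and Gerber (2026). They show, for general Feynman–Kac models, that local errors of size $\Delta$ cause a global error $O(\Delta\log(1+1/\Delta))$, and they deduce finite-horizon bounds for particle filters. For the related Array-RQMC method in dimension one, L'Ecuyer et al. (2008) and Du et al. (2026) prove mean square errors $O(N^{-3/2})$ and $O(N^{-4/3})$, for monotone and Metropolis–Hastings transitions respectively. These hold for a fixed horizon and test function. We know of no earlier work that identifies the optimal rate over all times and all inputs.

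Several ingredients are borrowed.

- Li et al. (2020) proposed resampling few ancestors and giving each many stratified descendants. Their ancestors are random and have equally many descendants, and their bounds are fixed-time mean square bounds.
- Our ancestors are placed by classical graded Gauss–Legendre rules (see Schwab, 1994).
- Anisotropic point sets and restricted ranges of directions appear in discrepancy theory in Brandolini and Travaglini (2022) and Bilyk and Mastrianni (2022). Theorem 3 is a restricted-angle relative of the half-plane bound of Alexander (1990).
- Theorem 2 adapts the argument of Schmidt (1975) for convex sets.

The main new difficulty is feedback. A high-order quadrature rule is applied to the quantile function of the particle system, which is discontinuous and was itself produced by that rule. Lemma 2 shows that the rule nevertheless keeps its accuracy.

### 1.3 Notation and organization of the paper

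For a probability measure $\mu$ on $\mathbb R$, we write $F_\mu$ for its distribution function and $F_\mu^{-1}$ for its quantile function, so that $\|\mu-\mu'\|=\sup|F_\mu-F_{\mu'}|$. We put $\bar u=\min(u,1-u)$ and $\bar F=\min(F,1-F)$. The standard normal distribution function is $\Phi$, and Gaussian laws are always non-degenerate. The letter $C$ denotes positive constants that may change from line to line and never depend on $N$ or $t$.

If $\psi$ has total variation $V(\psi)$, then
$$|(\mu-\mu')(\psi)|\le V(\psi)\|\mu-\mu'\|.\tag{2}$$
If $F_\mu$ is continuous, then
$$|F_\mu(F_{\mu'}^{-1}(u))-u|\le\|\mu-\mu'\|,\qquad u\in(0,1).\tag{3}$$

Section 2 describes the model and the combs. Section 3 states the results and proves Theorem 2. Theorems 1 and 3 are proved in Section 4, and the two technical results behind Theorem 1 in Section 5.

### 1.4 Reminder on Gauss–Legendre rules

The $m$-point Gauss–Legendre rule on an interval of length $\ell$ has interior nodes and positive weights, and is exact for polynomials of degree less than $2m$. Its error for a function $\psi$ is therefore at most $2\ell$ times the uniform distance from $\psi$ to these polynomials. We use three consequences.

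* **(G1)** If $m\ge s$, the error is at most $2\ell^{s+1}\sup|\psi^{(s)}|$.
* **(G2)** If $\psi$ is holomorphic and bounded by 1 within distance $\alpha\ell$ of the interval, the error is at most $C_\alpha\ell e^{-m/C_\alpha}$ (by Bernstein's theorem; see Trefethen, 2013, Theorem 8.2).
* **(G3)** As $m\to\infty$, the normalized rule converges to the uniform law weakly, and hence in Kolmogorov distance.

## 2 Model and filtering algorithm

### 2.1 The model

Fix $\sigma,c>0$ and $A\ge1$. We consider
$$X_1\sim\eta_1,\qquad X_{t+1}=f(X_t)+\sigma W_{t+1},\qquad Y_t=X_t+c^{-1/2}Z_t,$$
with independent standard normal noises. Throughout, the observations satisfy $|y_t|\le A$. Gerber's model is $f(x)=\rho x$ with $y_t=0$.

For $s\in\mathbb N$, let $\mathcal F_s$ be the set of $f\in C^s(\mathbb R)$ with $|f(0)|\le A$ and $\sup|f^{(j)}|\le A$ for $1\le j\le s$. Let $\mathcal F_\omega$ be the set of $f\in\mathcal F_1$ that extend holomorphically to $\{|\operatorname{Im}x|<1/A\}$ with $|f'|\le A$ there. All these classes contain the linear drifts with $|\rho|\le A$.

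Let $M(x,\cdot)=\mathcal N(f(x),\sigma^2)$ and $G_t(x)=e^{-c(x-y_t)^2/2}$, and define
$$\Psi_t(\mu)=\frac{G_t\,\mu}{\mu(G_t)},\qquad\Gamma_t(\mu)=\Psi_t(\mu)M,\qquad\Gamma_{p,t}=\Gamma_{t-1}\circ\dots\circ\Gamma_p,$$
with $\Gamma_{t,t}$ the identity. The predictive and filtering distributions are $\eta_t=\Gamma_{1,t}(\eta_1)$ and $\hat\eta_t=\Psi_t(\eta_t)$.

**Proposition 1.** *Let $f\in\mathcal F_1$, let $I$ be a compact interval of positive length, and let $\mu(I),\mu'(I)\ge\iota>0$. There are $C$ and $\lambda\in(0,1)$, depending only on $(A,\sigma,c,I,\iota)$, such that for all $t\ge p\ge1$ and $x\in\mathbb R$:*

*(i) $\Gamma_{p,t}(\mu)(I)\ge1/C$;*

*(ii) $|F_{\Psi_t(\mu)}(x)-F_{\Psi_t(\mu')}(x)|\le Ce^{-cx^2/4}\|\mu-\mu'\|$;*

*(iii) $\|\Gamma_{p,t}(\mu)-\Gamma_{p,t}(\mu')\|\le C\lambda^{t-p}\|\mu-\mu'\|$.*

Stability estimates of this kind are well known (see Whiteley, 2013). We prove this version in Section 5.1, because sharp rates leave no room for a logarithmic loss.

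### 2.2 The algorithm and its inputs

The *inputs* are point sets $U_t=\{(u_t^n,v_t^n)\}_{n=1}^N$ in $(0,1)^2$, for $t\ge1$. Algorithm 1 of Gerber (2025) sets $X_1^n=F_{\eta_1}^{-1}(u_1^n)$ and iterates
$$\eta_t^N=\frac1N\sum_{n=1}^N\delta_{X_t^n},\quad\hat\eta_t^N=\Psi_t(\eta_t^N),\quad\hat X_t^n=F_{\hat\eta_t^N}^{-1}(u_{t+1}^n),\quad X_{t+1}^n=f(\hat X_t^n)+\sigma\Phi^{-1}(v_{t+1}^n).$$
As in that paper, the error is
$$e_t=\max\{\|\eta_t^N-\eta_t\|,\ \|\hat\eta_t^N-\hat\eta_t\|\}.$$

We now define the combs, for $N\ge2$. Set $a_0=0$, and choose $J$, $m$ and $a_1<\dots<a_J=1/2$ as follows, where $B>0$ is a parameter.

| order | $J$ | $a_j$ | $m$ |
|---|---|---|---|
| $s\in\mathbb N$ | $\lceil N^{1/(s+1)}\rceil$ | $\frac12(j/J)^{s+1}$ | $s$ |
| $s=\omega$ | $\lceil\log_2N\rceil$ | $2^{j-J-1}$ | $\lceil B\log N\rceil$ |

The points $a_j$ and $1-a_j$ cut $[0,1]$ into $2J$ *cells*. Put the $m$-point Gauss–Legendre rule on each cell. This gives $K=2Jm$ nodes $u_1<\dots<u_K$, with weights $\beta_k$ summing to one. Let
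$$n_k=\lfloor N(\beta_1+\dots+\beta_k)\rfloor-\lfloor N(\beta_1+\dots+\beta_{k-1})\rfloor.$$
The *comb of order $s$* is the $N$-point set
$$\Big\{\Big(u_k,\frac{i-1/2}{n_k}\Big):\ 1\le k\le K,\ 1\le i\le n_k\Big\}.$$
By *comb inputs* we mean that $u_1^n=(n-1/2)/N$ and that $U_t$ is this set for every $t\ge2$.

## 3 Main results

### 3.1 Time-uniform accuracy of combs

Let $r_N(s)=N^{-s/(s+1)}$ for $s\in\mathbb N$, and $r_N(\omega)=(\log N)^2/N$.

**Theorem 1.** *Let $s\in\mathbb N\cup\{\omega\}$, let $\eta_1$ be any law, and use comb inputs of order $s$. If $s=\omega$, assume that $B\ge B_0$, for a suitable $B_0=B_0(A,\sigma,c,\eta_1)$. There are $C$ and $\lambda_1\in(0,1)$ such that, for all $f\in\mathcal F_s$, all observations bounded by $A$, all $N\ge2$ and all $t\ge1$,*
$$e_t\le C\big(r_N(s)+\lambda_1^t\big).$$
*The term $\lambda_1^t$ can be omitted in each of the following cases:*

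*(a) $\eta_1$ is Gaussian;*

*(b) $s=1$ and $f$ is monotone. In this case one constant $C$ serves for all $\eta_1$ supported in $[0,1]$.*

#### 3.1.1 Some remarks

The rate comes from a balance of two errors. The descendants of one ancestor reproduce its transition law to within one particle, at a total cost $K/N$. Replacing the filter by $K$ ancestors costs $K^{-s}$.

Since $e_t\ge1/(2N)$ for $t\ge2$, the rate $r_N(\omega)$ is optimal up to a factor $(\log N)^2$. We do not determine the exact power of the logarithm for $\mathcal F_\omega$.

### 3.2 Lower bounds for arbitrary inputs

**Theorem 2.** *Let $y_t=0$ for all $t$. The following statements hold for every $N$ and every sequence of inputs.*

*(i) For every $s\in\mathbb N$ and every $\eta_1$, some $f\in\mathcal F_s$ satisfies $\limsup_{t\to\infty}e_t\ge N^{-s/(s+1)}/C$, where $C=C(s,\sigma,c)$.*

*(ii) If $f(x)=\rho x$ with $\rho\ne0$, some $\eta_1$ supported in $[0,1]$ satisfies $\max(e_1,e_2)\ge N^{-1/2}/C$, where $C=C(\rho,\sigma)$.*

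Together with Theorem 1, this identifies the optimal rates.

**Corollary 1.** *For $s\in\mathbb N$ and any fixed $\eta_1$,*
$$\inf_{(U_t)}\ \sup_{f\in\mathcal F_s,\ |y_t|\le A}\ \limsup_{t\to\infty}e_t\asymp N^{-s/(s+1)}.$$
*If $\eta_1$ is Gaussian, $\limsup_t$ may be replaced by $\sup_t$. For $f(x)=\rho x$ with $\rho\neq0$, and $y_t=0$,*
$$\inf_{(U_t)}\ \sup_{\eta_1([0,1])=1}\ \sup_{t\ge1}e_t\asymp N^{-1/2}.$$

#### 3.2.1 Proof of Theorem 2

**Lemma 1.** *Let $f_0$ be continuous, and let $\pi$ have a density bounded away from zero on $[0,1]$. There is $C=C(s,\sigma,f_0,\pi)$ with the following property. For every integer $1\le L\le N/C$, there is a finite family of smooth functions $g$, supported in $(0,1)$ and satisfying*
$$\sup|g^{(j)}|\le CL^{j+1}/N,\qquad0\le j\le s,$$
*such that for any points $(x^n,w^n)_{n=1}^N$ of $\mathbb R^2$, some $g$ in the family satisfies*
$$\Big\|\frac1N\sum_n\delta_{(f_0+g)(x^n)+\sigma w^n}-\int\mathcal N\big((f_0+g)(x),\sigma^2\big)\,\pi(dx)\Big\|\ge\frac L{8N}.$$

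*Proof.* Fix a non-zero smooth function $b$, supported in $(0,1)$, with $0\le b\le1$. For $0\le k<L$, let $g_k(x)=\theta_kb(Lx-k)$, where $\theta_k>0$ solves
$$N\int\Big[\Phi\Big(-\frac{f_0}\sigma\Big)-\Phi\Big(-\frac{f_0+g_k}\sigma\Big)\Big]d\pi=\frac12.$$
The left side is continuous in $\theta_k$, vanishes at zero, and is at least $N\theta_k/(CL)$ for $\theta_k\le1$. So a solution $\theta_k\le CL/N$ exists.

The family consists of the sums $g_S=\sum_{k\in S}g_k$. Put
$$\Delta(S)=\#\{n:(f_0+g_S)(x^n)+\sigma w^n\le0\}-N\int\Phi\Big(-\frac{f_0+g_S}\sigma\Big)d\pi.$$
The $g_k$ have disjoint supports, so $\Delta(S)-\Delta(\emptyset)=\sum_{k\in S}\Delta_k$ with $\Delta_k\in\mathbb Z+\frac12$. At least $L/2$ of the $\Delta_k$ have the same sign. If $S$ is the set of their indices, then $|\Delta(S)|$ or $|\Delta(\emptyset)|$ is at least $L/8$. ∎

*Proof of Theorem 2.* Take $L=\lfloor(\kappa N)^{1/(s+1)}\rfloor$, with $s=1$ in part (ii). Here $\kappa>0$ is a small constant, and the constants $C$ below do not depend on it. If $L=0$, then $N<1/\kappa$ and the bound $e_t\ge1/(2N)$, valid for $t\ge2$, suffices. Otherwise the functions of Lemma 1 satisfy $\sup|g^{(j)}|\le C\kappa$ for $j\le s$.

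We use the following fact. Moving each atom of an empirical measure by at most $d$ changes its distance to a law with bounded density by at most $Cd$.

(i) Let $f_0=0$, $\pi=\Psi_t(\mathcal N(0,\sigma^2))$ and $Q=F_\pi^{-1}$. Note that $\pi$ does not depend on $t$. Fix $t\ge2$, and apply Lemma 1 to the points $(Q(u_{t+1}^n),\Phi^{-1}(v_{t+1}^n))$. The resulting $g$ lies in $\mathcal F_s$ if $\kappa$ is small. Run the algorithm with $f=g$, and let $e=\max(e_t,e_{t+1})$.

Since $\sup|g|\le CL/N$, we have $\|\eta_t-\mathcal N(0,\sigma^2)\|\le CL/N$. Proposition 1(ii) then gives $\|\hat\eta_t-\pi\|\le CL/N$. The function $g\circ Q$ is $C\kappa$-Lipschitz, because $g$ is supported in $(0,1)$. Applying (3) to $\hat\eta_t^N$ and to $\hat\eta_t$, we get
$$|g(\hat X_t^n)-g(Q(u_{t+1}^n))|\le C\kappa(e+L/N),\qquad\|\eta_{t+1}-\pi M\|\le C\kappa L/N.$$
Therefore $L/(8N)\le e+C\kappa(e+L/N)$, and $e\ge L/(32N)$ for small $\kappa$. The family is finite and does not depend on $t$, so one $g$ works for infinitely many $t$.

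(ii) Apply Lemma 1 with $f_0(x)=\rho x$, with $\pi$ uniform on $[0,1]$, and with the points $(u_2^n,\Phi^{-1}(v_2^n))$. For small $\kappa$, the map $T(u)=u+g(u)/\rho$ is an increasing 2-Lipschitz bijection of $[0,1]$. Choose $\eta_1$ on $[0,1]$ so that $\hat\eta_1$ has quantile function $T$. By (3), $|\hat X_1^n-T(u_2^n)|\le2e_1$. Hence $L/(8N)\le e_2+Ce_1$. ∎

#### 3.2.2 Some remarks

For each $N$, the unfavourable model belongs to a finite family that does not depend on the inputs. For random inputs whose law does not depend on the model, one of these models is therefore unfavourable with positive probability. Thus Theorem 2 also limits almost sure guarantees such as (1).

Some restriction on what the inputs know is necessary. Inputs tailored to one model could place the particles at the exact quantiles of $\eta_t$.

### 3.3 A barrier for evenly spread inputs

**Theorem 3.** *Let $\eta_1$ be Gaussian, let $y_t=0$, and let $\mathcal J$ be an interval of positive length. Let $N\ge2$, $h\in[1/N,1]$ and $D\ge1$. Suppose that every closed axis-parallel square of side $h$ contains at most $DNh^2$ points of $U_2$. Then, for $f(x)=\rho x$ with some rational $\rho\in\mathcal J$,*
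$$\max(e_1,e_2)\ge\frac1{CN\sqrt{Dh}},\qquad C=C(\sigma,c,\eta_1,\mathcal J).$$

**Corollary 2.** *In this setting, let $U_2$ have star discrepancy $D^*$. Then $\max(e_1,e_2)\ge(D^*)^{-1/4}/(CN)$ for some rational $\rho\in\mathcal J$. If $U_2$ consists of the first $N$ points of a $(0,2)$-sequence in base 2, the same holds with the bound $N^{-3/4}/C$.*

*Proof.* A square of side $h$ contains at most $N(h^2+4D^*)$ points, and $D^*\ge1/(2N)$. Take $h=\sqrt{D^*}$ and $D=5$.

For the second claim, let $N\le2^k<2N$. A dyadic square of side $2^{-\lfloor k/2\rfloor}$ contains at most two points, and a square of side $h=N^{-1/2}$ meets at most nine such squares. Take $D=18$. ∎

#### 3.3.1 Some remarks

Because $\rho$ is rational, these bounds also limit almost sure guarantees for random inputs. No scrambling method can therefore bring the guarantee of Gerber (2025) below $N^{-3/4}$ uniformly over $\rho\in\mathcal J$, whereas combs of order $s\ge4$ do so.

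## 4 Proof of Theorems 1 and 3

### 4.1 Preliminary result: A one-step bound for combs

We compare the algorithm with a reference flow $\eta_t^\circ=\Gamma_{1,t}(\eta_1^\circ)$. Here $\eta_1^\circ=\eta_1$ if $\eta_1$ is Gaussian, and $\eta_1^\circ=\mathcal N(0,\sigma^2)$ otherwise. Let $\sigma_0^2$ be the smaller of $\sigma^2$ and the variance of $\eta_1^\circ$.

Fix a compact interval $I$ of positive length with $\eta_1(I)>0$, taking $I=[0,1]$ if $\eta_1$ is supported there. By Proposition 1(i), there is $\iota>0$ with $\eta_t(I),\eta_t^\circ(I)\ge2\iota$ for all $t$. Define
$$\mathcal G=\{\mu:\mu(I)\ge\iota\},\qquad\mathcal S=\{\mu\in\mathcal G:\mu=\nu*\mathcal N(0,\sigma_0^2)\text{ for some law }\nu\}.$$
Every law within distance $\iota/2$ of some $\eta_t$ belongs to $\mathcal G$. Finally, let
$$\delta=\frac KN\le Cr_N(s),\qquad\mathcal R(\pi)=\sum_{k=1}^K\frac{n_k}N\,\delta_{F_\pi^{-1}(u_k)}.$$

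**Lemma 2.** *Under the assumptions of Theorem 1, there are $C,\gamma>0$ such that, for all $t\ge1$, $\mu\in\mathcal S$ and $\mu'\in\mathcal G$ with $\|\mu-\mu'\|\le\delta$,*
$$\|\mathcal R(\Psi_t(\mu'))M-\Gamma_t(\mu)\|\le C\big(\delta+\|\mu-\eta_t^\circ\|^{1+\gamma}\big).$$

The proof is in Section 5.2. Since $1+\gamma>1$, errors accumulated in the past have only a higher-order effect on the next local error.

### 4.2 Proof of Theorem 1

We may assume that $N$ is large, since $e_t\le1$. Put $\mu_1=\eta_1$ and $\mu_{t+1}=\mathcal R(\hat\eta_t^N)M$.

The $n$ midpoint quantiles of any law approximate it to within $1/(2n)$. Applying this to each line of the comb, and to the initial step, gives
$$\|\eta_t^N-\mu_t\|\le\delta,\qquad t\ge1.\tag{4}$$
Let $\varepsilon_t=\|\mu_t-\eta_t\|$ and $D_{t+1}=\|\mu_{t+1}-\Gamma_t(\mu_t)\|$. We use the telescoping identity (Del Moral, 2004, Chapter 7)
$$\mu_t-\eta_t=\sum_{p=2}^t\big[\Gamma_{p,t}(\mu_p)-\Gamma_{p,t}(\Gamma_{p-1}(\mu_{p-1}))\big].$$
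Provided that $\mu_p$ and $\Gamma_{p-1}(\mu_{p-1})$ lie in $\mathcal G$ for $2\le p<t$, Proposition 1(iii) gives
$$\varepsilon_t\le C_1\sum_{p=2}^t\lambda^{t-p}D_p.\tag{5}$$

*Step 1: a crude bound.* Let $d_N$ be the distance from $\sum_k(n_k/N)\delta_{u_k}$ to the uniform law, so that $\|\mathcal R(\pi)-\pi\|\le d_N$ for every $\pi$. For $s\in\mathbb N$, the cells have length at most $C/J$, and so $d_N\le C/J$. For $s=\omega$, we have $d_N\to0$ by (G3).

Suppose that $\mu_t,\eta_t^N\in\mathcal G$. By (4) and Proposition 1(ii), the laws $\mathcal R(\hat\eta_t^N)$ and $\Psi_t(\mu_t)$ are within $d=d_N+C\delta$ of each other. The number $D_{t+1}$ is the supremum of the differences between their integrals of the functions
$$\psi_a(x)=\Phi\big((a-f(x))/\sigma\big),\qquad a\in\mathbb R.$$
These functions take values in $[0,1]$ and are $C$-Lipschitz. Also, $\Psi_t(\mu_t)$ has mass at most $Ce^{-cr^2/4}$ outside $[-r,r]$. Applying (2) to $\psi_a1_{[-r,r]}$ with $r=d^{-1/2}$ yields $D_{t+1}\le\theta_N$, where $\theta_N=C\sqrt d\to0$. If $f$ is monotone, then $V(\psi_a)\le1$ and we may take $\theta_N=d$.

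Let $C_2=C_1/(1-\lambda)$, and take $N$ so large that $(C_2+1)\theta_N+\delta\le\iota/2$. We claim that
$$\varepsilon_t\le C_2\theta_N,\qquad t\ge1.\tag{6}$$
Indeed, suppose that this holds at all times $p<t$. Then $\mu_p,\eta_p^N\in\mathcal G$, and so $D_{p+1}\le\theta_N$, for $p<t$. Hence $\Gamma_{p-1}(\mu_{p-1})\in\mathcal G$ for $2\le p<t$, and (5) gives (6) at time $t$.

In particular, (5) holds for every $t$. Moreover $e_t\le C(\varepsilon_t+\delta)$, by (4) and Proposition 1(ii). If $s=1$ and $f$ is monotone, then $\theta_N\le CN^{-1/2}$, which proves (b).

*Step 2: the sharp bound.* Let $\chi=0$ if $\eta_1$ is Gaussian, and $\chi=1$ otherwise. Proposition 1(iii) gives $\|\eta_t-\eta_t^\circ\|\le C\chi\lambda^t$. We have $\mu_t\in\mathcal S$, except possibly when $t=\chi=1$. Lemma 2 and (6) therefore give
$$D_{t+1}\le C\big(\delta+\theta_N^\gamma\varepsilon_t+\chi\lambda^t\big).\tag{7}$$
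In the exceptional case, (7) holds because $D_2\le1$.

Let $b_t=\delta+\chi\lambda^{t/2}$ and $E=\sup_t\varepsilon_t/b_t\le1/\delta$. Since $\sum_{p=2}^t\lambda^{t-p}b_{p-1}\le Cb_t$, inequalities (5) and (7) give $E\le C+C\theta_N^\gamma E$. Thus $E\le C$ for large $N$. This proves the main bound, with $\lambda_1=\sqrt\lambda$, and also (a). ∎

### 4.3 Proof of Theorem 3

*Reduction to half-planes.* The hypothesis forces $DNh^2\ge1$, and so $h\ge1/(N\sqrt{Dh})$. We may therefore assume that $e_1\le h$.

Write $\hat\eta_1=\mathcal N(x_0,\varsigma^2)$, and define
$$\xi^n=\big((\hat X_1^n-x_0)/\varsigma,\ \Phi^{-1}(v_2^n)\big),\qquad\nu=\sum_n\delta_{\xi^n}-N\,\mathcal N(0,I_2).$$
These objects do not depend on $\rho$. By (3), the inputs whose $\xi^n$ lie in a given disc of radius $h$ are covered by three squares of side $h$. So every such disc contains at most $3DNh^2$ of the $\xi^n$.

The quantity $N\|\eta_2^N-\eta_2\|$ is continuous in $\rho$. It equals the supremum of $|\nu(P)|$ over half-planes $P$ with normal $(\rho\varsigma,\sigma)$. After a rotation, the directions obtained for $\rho\in\mathcal J$ include $(r,1)$ for all $|r|\le R$, with some fixed $R\in(0,1]$. It suffices to show that
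$$\Delta_*:=\sup_{|r|\le R,\ a\in\mathbb R}|\nu\{(z,w):w+rz\le a\}|\ge(Dh)^{-1/2}/C.$$
We may assume that $\Delta_*\le N/100$. Then the parallelogram $\Pi=\{|w+Rz|\le3,\ |w-Rz|\le3\}$ contains at least $N/2$ points, since $4\Phi(-3/\sqrt2)<0.07$.

*A test function.* Put $H=1/h$ and $S=C_0DNh$. The constant $C_0\ge1/R$ is chosen below, and we note that $S\ge H/R$.

Take real Schwartz functions $\Lambda$ and $b$ such that $\Lambda\ge1_{[-1,1]}$, $\widehat\Lambda$ is supported in $[-1,1]$, and $\widehat b=1$ on $[-1,1]$. Let $k(z,w)=\Lambda(Hz)\Lambda(Sw)$. Let $k^\flat$ be the convolution of $k$, in the variable $w$, with $(H/R)b(Hw/R)$. Then, with $C$ independent of $C_0$,
$$|k^\flat(\xi)|\le C(H/S)(1+H|\xi|)^{-4}.$$

Tile the plane with a grid of $H^{-1}\times S^{-1}$ rectangles. Let $\mathcal Q$ be the set of lower left corners of the rectangles that contain some $\xi^n\in\Pi$, so that $|\mathcal Q|\le N$. Define
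$$T=\sum_{q\in\mathcal Q}(k-k^\flat)(\cdot-q).$$
We have $\sum_{q,n}k(\xi^n-q)\ge N/2$. For each $q$, the bound on discs gives $\sum_n|k^\flat(\xi^n-q)|\le CDNh/S=C/C_0$. The Gaussian part of $\nu$ contributes at most $CN/(HS)\le C/C_0$ for each $q$. Fixing $C_0$ large enough, we obtain
$$\nu(T)\ge N/4.\tag{8}$$

The function $\sum_qk(\cdot-q)$ lies between $0$ and $C$. Its integral against $(1+|\xi|)^2$ is at most $CN/(HS)$, since $\mathcal Q$ is bounded. By Young's inequality and Plancherel's theorem, $W=|\widehat T|^2+|\nabla\widehat T|^2$ therefore satisfies
$$\int_{\mathbb R^2}W\le CN/(HS).\tag{9}$$

*Decomposition into half-planes.* The transform $\widehat T(\zeta,\tau)$ is supported in $\{|\zeta|\le H,\ H/R\le|\tau|\le S\}$. Fourier inversion with $\zeta=r\tau$ gives
$$T(z,w)=\int_{-R}^Rg_r(w+rz)\,dr,\qquad g_r(a)=\frac1{4\pi^2}\int|\tau|\,\widehat T(r\tau,\tau)e^{i\tau a}\,d\tau.$$
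By (2), $\nu(T)\le\Delta_*\int\|g_r'\|_{L^1}dr$. Since $|\tau|\ge1$ on the support,
$$\|g_r'\|_{L^1}^2\le C\int(1+a^2)|g_r'(a)|^2\,da\le C\int\tau^4W(r\tau,\tau)\,d\tau.$$
Apply the Cauchy–Schwarz inequality with the probability density $\varpi(r)=(S/H)(1+|r|S/H)^{-3}$. On the support of $W$ we have $|\tau|^3/\varpi(\zeta/\tau)\le8HS^2$. Hence, by (9),
$$\Big(\int\|g_r'\|_{L^1}dr\Big)^2\le C\iint\frac{|\tau|^3}{\varpi(\zeta/\tau)}W(\zeta,\tau)\,d\zeta\,d\tau\le CNS.$$
Together with (8), this gives $\Delta_*\ge\sqrt{N/S}/C$, which is the required bound. ∎

## 5 Proof of Proposition 1 and of Lemma 2

### 5.1 Proof of Proposition 1

Let $c_1=\inf_{t,\,x\in I}G_t(x)\cdot\inf_{x\in I}M(x,I)$. This is bounded below uniformly over the models considered, because $|f(x)|\le A(1+|x|)$. Note that $G_t(x)\le Ce^{-cx^2/4}$, and fix $r$ such that $G_t\le c_1/2$ outside $[-r,r]$.

(i) Let $a=\mu(G_t\,M(\cdot,I))$. Then $a\ge c_1\mu(I)$ and $\mu(G_t1_{[-r,r]})\le Ca$. Thus
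$$\frac1{\Gamma_t(\mu)(I)}=\frac{\mu(G_t)}a\le C+\frac1{2\mu(I)},$$
with $C$ independent of $\mu$. Iteration proves (i).

(ii) Let $E=(-\infty,x]$ if $x\le0$, and $E=(x,\infty)$ otherwise. We have
$$\Psi_t(\mu')(E)-\Psi_t(\mu)(E)=\frac{(\mu'-\mu)(G_t1_E)-\Psi_t(\mu)(E)\,(\mu'-\mu)(G_t)}{\mu'(G_t)}.$$
Both $V(G_t1_E)$ and $\Psi_t(\mu)(E)$ are at most $C\sup_EG_t\le Ce^{-cx^2/4}$. Now apply (2).

(iii) If $|\psi|\le1$, then $M\psi$ is bounded and $C$-Lipschitz, so $V(G_pM\psi)\le C$. By (2), the total variation distance between $\Gamma_p(\mu)$ and $\Gamma_p(\mu')$ is at most $C\|\mu-\mu'\|$. Both laws give mass at least $c_1\iota$ to $I$. It is therefore enough to prove (iii), for $p<t$, with the total variation distance on both sides.

Let $h_{t-1}=1$. For $i\le t-2$, let
$$h_i=M(G_{i+1}h_{i+1}),\qquad P_i(x,dx')=\frac{M(x,dx')G_{i+1}(x')h_{i+1}(x')}{h_i(x)}.$$
Then, for $|\psi|\le1$,
$$\Gamma_{p,t}(\mu)(\psi)=\frac{\mu(G_ph_p\tilde\psi)}{\mu(G_ph_p)},\qquad\tilde\psi=P_p\cdots P_{t-2}M\psi.\tag{10}$$

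Put $S_i=\sup h_i$ and $l_i=\inf_Ih_i$. On $[-r,r]$ we have $M(x,\cdot)\le CM(x',\cdot)$ for all $x\in\mathbb R$ and $x'\in I$. It follows that
$$S_i\le S_{i+1},\qquad l_i\ge c_1l_{i+1},\qquad S_i\le Cl_i+\tfrac12c_1S_{i+1}.$$
Hence $S_i/l_i\le C+S_{i+1}/(2l_{i+1})$, and so $S_i$, $S_{i+1}$, $l_i$ and $l_{i+1}$ are uniformly comparable. For $x$ in any fixed bounded set, we deduce that $h_i(x)\ge S_i/C$ and that $P_i(x,\cdot)$ dominates a fixed multiple of Lebesgue measure on $I$.

The functions $L_i=S_i/(G_i^{1/2}h_i)\ge G_i^{-1/2}$ are thus uniformly bounded on bounded sets. For some constant $C_0$, they satisfy
$$P_iL_{i+1}=\frac{S_{i+1}M(G_{i+1}^{1/2})}{h_i}\le CG_i^{1/2}L_i\le\tfrac12L_i+C_0.$$

We conclude as in Hairer and Mattingly (2011). Write $\Sigma=L_i(x)+L_i(x')$ and $d_i(x,x')=1_{x\ne x'}(1+\beta\Sigma)$. For $x\ne x'$, couple $P_i(x,\cdot)$ and $P_i(x',\cdot)$ maximally.

* If $\Sigma<8C_0$, then $x$ and $x'$ lie in a fixed bounded set, so the coupling succeeds with probability at least some fixed $\alpha>0$. With $\beta=\alpha/(12C_0)$, the mean of $d_{i+1}$ is at most $1-\alpha+6\beta C_0=1-\alpha/2$.
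* If $\Sigma\ge8C_0$, the mean of $d_{i+1}$ is at most $1+3\beta\Sigma/4$.

In both cases the mean is at most $\lambda d_i(x,x')$, for a fixed $\lambda<1$. Hence $|\tilde\psi-\tilde\psi(0)|\le C\lambda^{t-p}L_p$, and so
$$G_ph_p|\tilde\psi-\tilde\psi(0)|\le C\lambda^{t-p}S_p.$$
Also $G_ph_p\le S_p$, while $\mu(G_ph_p)$ and $\mu'(G_ph_p)$ are at least $S_p/C$. Subtracting $\tilde\psi(0)$ from (10) and comparing the ratios for $\mu$ and $\mu'$ proves the claim. ∎

### 5.2 Proof of Lemma 2

#### 5.2.1 Two preliminary results

Fix $t$. For $\mu\in\mathcal S$, let $q$ be the density of $\mu$. Let $p$, $F$ and $Q$ be the density, distribution function and quantile function of $\Psi_t(\mu)$. For $\mu=\eta_t^\circ$ we write $q_\circ$, $p_\circ$ and $F_\circ$.

The function $q$ is entire, and each of its derivatives is bounded on $\mathbb R$ uniformly over $\mathcal S$. Since $\mu(I)\ge\iota$, the mixing law of $\mu$ gives mass at least $\iota/2$ to a fixed bounded set. Therefore
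$$\min\{q(x),\ p(x),\ \bar F(x)\}\ge e^{-C(1+x^2)},\qquad x\in\mathbb R.\tag{11}$$

The first result says that the reference filter never develops a bottleneck.

**Lemma 3.** *For all $t$ and $x$, we have $\bar F_\circ(x)\le Cp_\circ(x)/(1+|x|)$.*

*Proof.* For a law $\pi$ with a positive continuous density, let $\mathrm{Ch}(\pi)=\sup\bar F_\pi/F_\pi'$. This is the inverse of its Cheeger constant (Bobkov and Houdré, 1997). If $X\sim\pi$ has median $x_0$, Fubini's theorem gives
$$\mathbb E|g(X)-g(x_0)|\le\mathrm{Ch}(\pi)\,\mathbb E|g'(X)|$$
for smooth bounded $g$ with bounded derivative.

Let $Y=f(X)+\sigma W$, with $W$ an independent standard normal variable, and let $\tilde g=Mg$. Apply the inequality to $W$ conditionally on $X$. Since $\mathrm{Ch}(\mathcal N(0,1))<3/2$, we get $\mathbb E|g(Y)-\tilde g(X)|\le3\sigma\mathbb E|g'(Y)|$. Applying it next to $\tilde g$ and $X$ gives
$$\mathbb E|g(Y)-\tilde g(x_0)|\le\big(3\sigma+A\,\mathrm{Ch}(\pi)\big)\,\mathbb E|g'(Y)|.$$
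Letting monotone functions $g$ approach the indicator of a half-line, we obtain
$$\mathrm{Ch}(\pi M)\le3\sigma+A\,\mathrm{Ch}(\pi).\tag{12}$$

We now show that the weighting step offsets this growth. Let $k_t=\mathrm{Ch}(\eta_t^\circ)$. Fix $x_1\ge2A$ with $I\subset[-x_1,x_1]$, and let $x\ge x_1$. The tail $T=\eta_t^\circ((x,\infty))$ satisfies $T\le k_tq_\circ(x)/\iota$.

The function $x'\mapsto q_\circ(x')e^{(x'-x)^2/(2\sigma_0^2)}$ is a mixture of exponentials, and hence convex. So $q_\circ(x')\le C(q_\circ(x)+q_\circ(x''))$ whenever $x\le x'\le x+1\le x''\le x+2$. Averaging over $x''$ shows that $q_\circ\le C(q_\circ(x)+T)$ on $[x,x+1]$. Consequently,
$$\int_x^\infty G_tq_\circ\le C\big(q_\circ(x)+T\big)\int_x^\infty G_t+G_t(x+1)T\le\frac{C(1+k_t)}x\,G_t(x)q_\circ(x).$$
The left tail is treated in the same way, and so
$$\bar F_\circ(x)\le C(1+k_t)\,p_\circ(x)/|x|,\qquad|x|\ge x_1.\tag{13}$$

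For any $r\ge x_1$, use (11) on $[-r,r]$ and (13) outside. By (12),
$$k_{t+1}\le3\sigma+Ae^{C(1+r^2)}+AC(1+k_t)/r.$$
Choose $r$ so that the coefficient of $k_t$ is at most $1/2$. Since $\eta_1^\circ$ is Gaussian, $k_1$ is finite, and so $\sup_tk_t\le C$. The lemma now follows from (11) and (13). ∎

The second result transfers this property to nearby mixtures, down to quantile levels much smaller than the size of the perturbation.

**Lemma 4.** *There are $\gamma\in(0,1/2)$ and $\varepsilon_0,C>0$ such that the following statements hold for all $t\ge1$ and $\mu\in\mathcal S$.*

*(i) $e^{-cx^2/4}\le C\bar F(x)^\gamma$ for all $x$.*

*(ii) Let $0<\varepsilon\le\varepsilon_0$, $\|\mu-\eta_t^\circ\|\le\varepsilon$ and $\bar u\ge\varepsilon^{1+\gamma}$. Then $Q$ extends holomorphically to the disc $|v-u|<\bar u/C$, and $|Q(v)-Q(u)|\le1$ there.*

*Proof.* By (11), part (i) holds for all small $\gamma$. Also by (11), we can fix $\gamma$ so small that, for all small $\varepsilon$,
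$$p_\circ(x)\le\varepsilon^{1/2}\implies e^{-cx^2/8}\le\varepsilon^{3\gamma}.\tag{14}$$

Apply the Landau–Kolmogorov inequality $\|g'\|_\infty\le C_j\|g\|_\infty^{1-1/j}\|g^{(j)}\|_\infty^{1/j}$ to $g=F_\mu-F_{\eta_t^\circ}$, with $j\ge2/\gamma$. This gives $|q-q_\circ|\le C\varepsilon^{1-\gamma/2}$. Using also (2) and Proposition 1(ii), we get
$$|p-p_\circ|(x)\le C\varepsilon^{1-\gamma/2}e^{-cx^2/4},\qquad|F-F_\circ|(x)\le C\varepsilon e^{-cx^2/4}.\tag{15}$$

Let $x=Q(u)$. If $p_\circ(x)<\varepsilon^{1-\gamma}e^{-cx^2/8}$, then Lemma 3, (14) and (15) give $\bar u\le C\varepsilon^{1+2\gamma}$. For small $\varepsilon_0$, this contradicts the hypothesis. So $p_\circ(x)\ge\varepsilon^{1-\gamma}e^{-cx^2/8}$. Now (15) and Lemma 3 give $p(x)\ge p_\circ(x)/2$ and
$$\bar u\le Cp(x)/(1+|x|).\tag{16}$$

Next we show that
$$|p(x+\zeta)|\le Cp(x)\qquad\text{for complex }|\zeta|\le1/(1+|x|).\tag{17}$$
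The factor $G_t$ clearly satisfies such a bound. To treat $q$, let $\varphi_0$ be the $\mathcal N(0,\sigma_0^2)$ density. For real $d$,
$$|\varphi_0(d+\zeta)|\le C\varphi_0(d)e^{|d||\zeta|/\sigma_0^2}.$$
If $|d|>C_1(1+|x|)$, with $C_1$ a large constant, this is at most $Ce^{-d^2/(4\sigma_0^2)}\le Cq(x)$, by (11). Otherwise it is at most $C\varphi_0(d)$. Integrating against the mixing law proves (17).

By (17) and the Schwarz lemma, $|p(x+\zeta)-p(x)|\le p(x)/2$ for $|\zeta|\le r$, where $r=1/(C(1+|x|))\le1$. On this disc,
$$|F(x+\zeta)-u-p(x)\zeta|\le p(x)|\zeta|/2.$$
By Rouché's theorem, for $|v-u|<p(x)r/2$ the equation $F(x+\zeta)=v$ has exactly one solution with $|\zeta|<r$. This solution is holomorphic in $v$, since $p$ does not vanish on the disc. Finally, $p(x)r/2\ge\bar u/C$ by (16). ∎

#### 5.2.2 Proof of the lemma

Let $\varepsilon=\delta+\|\mu-\eta_t^\circ\|$. We may assume that $\varepsilon$ is small, since otherwise the bound is trivial. Let $\tilde F$ and $\tilde Q$ be the distribution and quantile functions of $\Psi_t(\mu')$, and let $\psi=\psi_a$ be as in Section 4.2. Since $|n_k/N-\beta_k|\le1/N$, it suffices to prove, uniformly in $a$, that
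$$\Big|\sum_k\beta_k\psi(\tilde Q(u_k))-\int_0^1\psi(Q(u))\,du\Big|\le C(\delta+\varepsilon^{1+\gamma}).\tag{18}$$

*Outer cells.* Call a cell *inner* if its distance to $\{0,1\}$ is at least $\varepsilon^{1+\gamma}$. We have $a_1\le1/N$, and $a_{j+1}\le Ca_j$ for $j\ge1$. So the other cells have total length at most $C(\delta+\varepsilon^{1+\gamma})$. As $0\le\psi\le1$, this also bounds their contribution to (18).

*Replacing $\tilde Q$ by $Q$.* By Proposition 1(ii) and Lemma 4(i), $|\tilde F-F|\le C_3\delta\bar F^\gamma$ for some constant $C_3$. Let $u$ lie in an inner cell, and put $\Delta=3C_3\delta\bar u^\gamma$. Since $\bar u\ge\delta^{1+\gamma}$, the ratio $\Delta/\bar u\le3C_3\delta^{\gamma^2}$ is small. Hence
$$\tilde F(Q(u-\Delta))<u<\tilde F(Q(u+\Delta)),$$
and $\tilde Q(u)$ lies between $Q(u-\Delta)$ and $Q(u+\Delta)$. Lemma 4(ii) and the Schwarz lemma now give
$$|\tilde Q(u)-Q(u)|\le C\Delta/\bar u\le C\delta\bar u^{\gamma-1}.$$
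On an inner cell, $\bar u$ varies by a bounded factor and the weights sum to the length of the cell. Since $\psi$ is $C$-Lipschitz, replacing $\tilde Q$ by $Q$ at all inner nodes costs at most $C\delta\int_0^1\bar u^{\gamma-1}du\le C\delta$.

*Quadrature error for $s\in\mathbb N$.* By Lemma 4(ii) and Cauchy's estimates, $|Q^{(j)}(u)|\le C\bar u^{-j}$ on inner cells, for $1\le j\le s$. The first $s$ derivatives of $\psi$ are bounded uniformly in $a$, so $|(\psi\circ Q)^{(s)}(u)|\le C\bar u^{-s}$.

An inner cell $[a_j,a_{j+1}]$ has $j\ge1$ and length at most $Ca_j/j$. By (G1), the error on this cell, or on its mirror image, is at most
$$C(a_j/j)^{s+1}a_j^{-s}\le CJ^{-s-1}.$$
The total error is at most $CJ^{-s}\le CJ/N\le C\delta$.

*Quadrature error for $s=\omega$.* Let $u$ lie in an inner cell of length $\ell$, so that $\ell\le\bar u$. By Lemma 4(ii) and the Schwarz lemma, there is $\alpha>0$, independent of $B$, such that $|Q(v)-Q(u)|<1/A$ for $|v-u|\le\alpha\ell$. For such $v$ we have $|\operatorname{Im}f(Q(v))|\le1$, and $\Phi$ is bounded on horizontal strips.

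The local extensions of $Q$ agree on overlaps, because they agree on the real axis. Thus $\psi\circ Q$ is holomorphic and bounded by $C$ within distance $\alpha\ell$ of the cell. By (G2), the total error is at most $Ce^{-m/C_\alpha}$, which is at most $C/N$ when $B\ge B_0:=C_\alpha$.

This proves (18) in both cases. ∎
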